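# Exact Pruning for Profit Maximization of Online Social Network Providers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The provider of an Online Social Network (OSN) earns a commission and bears a diffusion cost for each user activated by a viral marketing campaign. Tang, Tang and Yuan modeled its profit as a difference of two submodular functions. They gave a pruning technique that confines all optimal seed sets to a lattice, but this lattice may be the whole power set. We show that pruning can be made exact under the Independent Cascade model whenever the edges on directed cycles are symmetric. This covers all undirected networks and all acyclic networks. With polynomially many evaluations of activation probabilities, we compute the smallest lattice containing all optimal seed sets, and both ends of this lattice are optimal. With sampling in place of exact evaluation, we obtain a fully polynomial additive approximation scheme. Both tasks become NP-hard if an arbitrarily small asymmetry is allowed, even when every strongly connected component has at most three nodes.

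## I. Introduction

An OSN provider running a marketing campaign gains from some activated users and loses on others. It chooses the seed users but cannot control the subsequent diffusion. Tang, Tang and Yuan [1] formulated the resulting profit maximization problem. Their main theorem concerns an iterative pruning technique that produces a lattice $[A^*,B^*]$ of seed sets. Projecting any outside seed set onto this lattice raises its profit, so no optimal set is lost.

The theorem does not guarantee that anything is pruned. Since general differences of submodular functions are inapproximable [2], the remaining lattice is searched heuristically in [1].

In this paper, we use two further features of the problem: benefit and cost come from the same diffusion, and any user can be seeded at no extra charge. We work with the Independent Cascade (IC) model, the default model of [1]. Call a network a *chain graph* if every edge on a directed cycle has a reverse edge of the same probability. Our results are as follows.

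- **Exact pruning.** If the network is a chain graph, or becomes one after $A^*$ is removed, the smallest lattice containing all optimal seed sets is computable in polynomial time from activation probabilities. No rule that keeps all optimal sets can return a smaller lattice. Both ends are optimal, so no search phase is needed (Theorem 1).
- **Hardness beyond symmetry.** An arbitrarily small asymmetry on cycles makes exact pruning NP-hard (Theorem 2).
- **Sampling.** On chain graphs, polynomially many simulations give a seed set whose profit is optimal up to any prescribed fraction of the total absolute node weight (Theorem 3).

The underlying fact is geometric. On a chain graph, the activation probabilities of any randomized seeding can be reproduced by randomizing over *nested* seed sets, and these sets can be found greedily.

Section II discusses earlier work and Section III states the problem. Section IV presents the pruning method, and Section V analyzes its limits and its sampling error. Section VI concludes. All proofs are in the appendix.

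## II. Related Work

**Profit Maximization.** Influence maximization with a seed budget is NP-hard even on acyclic networks [3]. The provider's problem has no budget, but has node weights of both signs. For deterministic diffusion, it is a maximum closure problem [4]. Abebe, Adamic and Kleinberg [5] solved a deterministic model of overexposure by a minimum cut, and proposed probabilistic spread as a direction for future work. For the provider's problem under the IC model, the strongest results we know are the pruning theorem and the instance-dependent bounds of [1].

**Search Space Reduction.** Fixing variables without losing optimal solutions is known as persistency. General techniques include roof duality [6], its higher-order extensions [7], and improving maps certified by linear programming [8]. They carry no guarantee of exactness for our objective, which in general is neither submodular nor supermodular on chain graphs. Our greedy decomposition is modeled on the one behind the Lovász extension [9].

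**Percolation Inequalities.** Kozma and Nitzan [10] conjectured a connection inequality that rules out percolation at criticality. It was proved in 2026, to our knowledge first in a machine-generated formal proof based on a "conditioned slack hierarchy". Proofs and extensions appear in [11]–[13].

For undirected graphs, our Lemma 2 is a reformulation of the central inequality of that work; see in particular the conditional covariance cone in [13, Lemma 2]. We also borrow its method, which builds an increasing function of clusters from the resampling chain of van den Berg, Häggström and Kahn [14]. To handle directed edges, we add a second, absorbing chain in which several nodes are identified. Our main contribution is the resulting description of the activation polytope and its use for exact pruning.

## III. Problem Formulation

### A. Preliminaries

Let $G=(V,E)$ be a directed graph with $n$ nodes. Each edge $\langle u,v\rangle$ is *live* independently with probability $p_{u,v}>0$, and we put $p_{u,v}=0$ for non-edges. A seed set $S$ activates the set $X_S$ of nodes reachable from $S$ along live edges. Define
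$$y_v(S)=\Pr[v\notin X_S],\qquad y(S)=(y_v(S))_{v\in V}.$$
All input numbers are rational.

**Definition 1.** $G$ is a *chain graph* if $p_{u,v}=p_{v,u}$ for every edge $\langle u,v\rangle$ on a directed cycle.

Thus a chain graph consists of undirected communities joined acyclically by one-way edges. Degrees and probabilities are otherwise unrestricted.

### B. The Pruning Problem

Each node has a benefit $b(v)\ge0$ and a cost $c(v)\ge0$. Let $\beta(S)$ and $\gamma(S)$ be the expected total benefit and cost of $X_S$. With $w=b-c$, the profit is
$$\phi(S)=\beta(S)-\gamma(S)=\sum_{v\in V}w(v)-w\cdot y(S).\tag{1}$$

Write $[A,B]=\{S:A\subseteq S\subseteq B\}$ and $\beta(v\mid S)=\beta(S\cup\{v\})-\beta(S)$, and likewise for $\gamma$. The technique of [1] starts from $[\emptyset,V]$ and repeatedly tests the nodes $v\in B\setminus A$:

- it adds $v$ to $A$ if $\beta(v\mid B\setminus\{v\})>\gamma(v\mid A)$;
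- it removes $v$ from $B$ if $\beta(v\mid A)<\gamma(v\mid B\setminus\{v\})$.

By Theorem 1 and Corollary 1 of [1], the final lattice satisfies
$$\phi(S)<\phi\big((S\cap B^*)\cup A^*\big)\quad\text{for all }S\notin[A^*,B^*].\tag{2}$$

Let $A^\circ$ and $B^\circ$ be the intersection and the union of all optimal seed sets. By *exact pruning* we mean computing these two sets.

Like the pruning theorem of [1], Section IV assumes exact evaluation of the diffusion. We use the individual values $y_v(S)$, which amounts to evaluating $\beta$ with a unit benefit at a single node. Section V-B removes this assumption.

## IV. Exact Pruning Framework

### A. Decompose into Nested Seed Sets

Call $M\subseteq V$ *regular* if $y_v(S)>0$ whenever $S\subseteq M$ and $v\in M\setminus S$. If all edge probabilities are below 1, then $V$ is regular. In this subsection we fix a regular set $M$ of size $k$ and restrict all seed sets and vectors to $M$.

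For an ordering $\pi=(v_1,\dots,v_k)$ of $M$, let $S_i=\{v_1,\dots,v_i\}$. Let $J_\pi$ be the $M\times M$ matrix whose column $v_i$ is $y(S_{i-1})-y(S_i)$. In the order $\pi$, it is lower triangular with positive diagonal. Since $y(M)=0$, telescoping gives
$$J_\pi^{-1}y(S_i)=\mathbf 1_{M\setminus S_i}\qquad(0\le i\le k).\tag{3}$$
Let $\ell_\pi$ be row $v_k$ of $J_\pi^{-1}$. It is the unique solution of $\ell_\pi\cdot y(S_i)=1$ for $0\le i<k$.

> **Algorithm 1: Peel** (input: $z\ge0$)
>
> 1. Set $S_0\leftarrow\emptyset$.
> 2. For $i=0,\dots,k-1$:
>    - choose $v_{i+1}\in M\setminus S_i$ minimizing $z_v/y_v(S_i)$, and let $\lambda_i$ be the minimum;
>    - set $z\leftarrow z-\lambda_i y(S_i)$ and $S_{i+1}\leftarrow S_i\cup\{v_{i+1}\}$.
> 3. Return $\pi=(v_1,\dots,v_k)$ and $\lambda_0,\dots,\lambda_{k-1}$.

**Lemma 1.** *On input $z\ge0$, Peel returns $\lambda_i\ge0$ such that $z=\sum_{i<k}\lambda_i y(S_i)$ and $\sum_{i<k}\lambda_i=\ell_\pi\cdot z$.*

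Lemma 1 holds on every network. Symmetry is needed for the next lemma, which extends (3) to seed sets that are not prefixes of $\pi$.

**Lemma 2.** *On a chain graph, every ordering $\pi$ and every $T\subseteq M$ satisfy*
$$J_\pi^{-1}y(T)\le\mathbf 1_{M\setminus T}$$
*coordinatewise. In particular, $\ell_\pi\cdot y(T)\le1$.*

Together, the two lemmas describe the *activation polytope* $P=\operatorname{conv}\{y(S):S\subseteq M\}$.

**Proposition 1.** *On a chain graph,*
$$P=\{z\ge0:\ \ell_\pi\cdot z\le1\text{ for all orderings }\pi\}.$$
*For $z\ge0$, Peel either finds a violated inequality or writes $z$ as a convex combination of the vectors $y(S_i)$ of nested seed sets.*

### B. Prune Search Space

By (1), profit is an affine function on $P$, and Peel is a separation routine for $P$. We can therefore optimize with the ellipsoid method. Algorithm 2 takes a set $A_0$ known to lie in every optimal seed set, such as $\emptyset$ or $A^*$.

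> **Algorithm 2: ExactPrune**
>
> 1. Minimize $w\cdot z$ over $P_0=\operatorname{conv}\{y(S):A_0\subseteq S\subseteq V\}$, using Peel for separation. Let $P^\circ$ be the face of minimizers.
> 2. For each $v\in V$, minimize and maximize $z_v$ over $P^\circ$.
> 3. Return $\{v:\max_{P^\circ}z_v=0\}$ and $\{v:\min_{P^\circ}z_v=0\}$.

**Theorem 1.** *Let $G$ be a directed graph with edge probabilities below 1 and arbitrary benefits and costs. Let $A_0$ be contained in every optimal seed set, and suppose that $G-A_0$ is a chain graph. Then ExactPrune returns $A^\circ$ and $B^\circ$ in polynomial time, using polynomially many evaluations of $y$. Moreover,*
$$\phi(A^\circ)=\phi(B^\circ)=\max_{S\subseteq V}\phi(S).$$

**Corollary 1.** *Under the hypotheses of Theorem 1:*

1. *Every lattice containing all optimal seed sets contains the returned lattice. In particular, $A^*\subseteq A^\circ\subseteq B^\circ\subseteq B^*$.*
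2. *If the optimum is unique, the returned lattice is a single set. It satisfies (2), and its projection sends every seed set to the optimum. Uniqueness holds for all $w$ outside finitely many hyperplanes.*
3. *With or without ties, projecting onto $[A^\circ,A^\circ]$ raises the profit of every non-optimal seed set to the maximum.*

The gap between the two lattices can be as large as possible.

**Example 1.** Take an undirected cycle of even length $n\ge4$, with all probabilities $2/3$. Let the weights $(b,c)$ alternate between $(1,0)$ and $(0,1)$, so they are already normalized in the sense of [1]. Every node satisfies
$$\beta(v\mid\emptyset),\ \gamma(v\mid\emptyset)\ge1,\qquad \beta(v\mid V\setminus\{v\}),\ \gamma(v\mid V\setminus\{v\})\le\tfrac19 .$$
Hence neither test of [1] applies. This remains true after a small perturbation of the weights that makes the optimum unique. Iterative pruning then keeps all $2^n$ seed sets, whereas ExactPrune keeps one.

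### C. Discussions

**Time Complexity.** Peel evaluates $y$ at most $n$ times, and ExactPrune solves $2n+1$ linear programs. Exact evaluation cannot be avoided when an exact answer is required. In an acyclic graph, give a source $s$ weight $\theta$, a node $t$ weight $-1$, and all other nodes weight 0. Then $s\in A^\circ$ exactly when $\theta>\Pr[t\in X_{\{s\}}]$, and computing this probability is #P-hard [15].

**Diffusion Models.** Guarantee (2) holds for every submodular diffusion model on every graph. Theorem 1 has a stronger conclusion under narrower hypotheses. For example, the inverse in-degree probabilities in the experiments of [1] are usually asymmetric on cycles. On an arbitrary IC instance, one can run iterative pruning first and apply ExactPrune whenever $G-A^*$ is a chain graph.

## V. Performance Analysis

### A. Hardness without Symmetry

Unless P = NP, the equality in Definition 1 cannot be relaxed to a fixed tolerance.

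**Theorem 2.** *Fix a rational $\delta\in(0,1)$. Consider directed graphs with edge probabilities below 1, with strongly connected components of at most three nodes, and with $|p_{u,v}-p_{v,u}|\le\delta$ for every edge on a cycle. There are a constant $\varepsilon_0>0$ and a family of such instances, on which $y$ is computable in polynomial time, for which both of the following are NP-hard:*

1. *exact pruning (under Turing reductions);*
2. *finding $S$ with $\phi(S)\ge\max_T\phi(T)-\varepsilon_0\|w\|_1$.*

### B. Sampling Error

Empirical activation frequencies need not satisfy Lemma 2. However, after a small modification of the network, Lemma 2 implies that every $J_\pi$ is well conditioned. The inequalities found by Peel are then nearly valid, which suffices.

**Theorem 3.** *There is a randomized algorithm that, given a chain graph (probabilities equal to 1 are allowed), weights $w$, and $\varepsilon,\delta\in(0,1)$, returns a seed set $S$ with*
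$$\Pr\Big[\phi(S)\ge\max_{T\subseteq V}\phi(T)-\varepsilon\|w\|_1\Big]\ge1-\delta .$$
*It uses no evaluation oracle, and runs in time polynomial in the input length, $1/\varepsilon$ and $\log(1/\delta)$.*

This gives a $(1-\varepsilon)$-approximation in polynomial time whenever the maximum profit is at least an inverse polynomial fraction of $\|w\|_1$. If one seed set beats all others by more than $\varepsilon\|w\|_1$, that set is returned with probability at least $1-\delta$. The accuracy is chosen in advance, whereas the bounds of [1] are computed from the solution afterwards.

## VI. Conclusion

Under the IC model with symmetric cycles, the provider's search space can be pruned to the smallest possible lattice, whose ends are optimal seed sets. Sampling preserves optimality up to any additive tolerance, and slight asymmetry makes both tasks NP-hard. These results are theoretical: the running times are polynomials of high degree, and we report no experiments. A fast combinatorial replacement for the ellipsoid method remains open.

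## References

[1] J. Tang, X. Tang, and J. Yuan, "Towards profit maximization for online social network providers," arXiv:1712.08963, 2017.

[2] R. Iyer and J. Bilmes, "Algorithms for approximate minimization of the difference between submodular functions, with applications," in *Proc. UAI*, 2012.

[3] D. Kempe, J. Kleinberg, and É. Tardos, "Maximizing the spread of influence through a social network," in *Proc. ACM KDD*, 2003.

[4] J.-C. Picard, "Maximal closure of a graph and applications to combinatorial problems," *Management Science*, vol. 22, 1976.

[5] R. Abebe, L. Adamic, and J. Kleinberg, "Mitigating overexposure in viral marketing," arXiv:1709.04123, 2017.

[6] P. L. Hammer, P. Hansen, and B. Simeone, "Roof duality, complementation and persistency in quadratic 0–1 optimization," *Mathematical Programming*, vol. 28, 1984.

[7] V. Kolmogorov, "Generalized roof duality and bisubmodular functions," arXiv:1005.2305, 2010.

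[8] A. Shekhovtsov, "Maximum persistency in energy minimization," arXiv:1404.3653, 2014.

[9] L. Lovász, "Submodular functions and convexity," in *Mathematical Programming: The State of the Art*. Springer, 1983.

[10] G. Kozma and S. Nitzan, "A reduction of the $\theta(p_c)=0$ problem to a conjectured inequality," arXiv:2401.12397, 2024.

[11] A. Blanc-Renaudie, "Notes on Kozma and Nitzan's proof of $\theta(p_c)=0$," arXiv:2610.10502, 2026.

[12] J.-B. Gouéré, "On the proof of the Kozma-Nitzan conjecture," arXiv:2610.30063, 2026.

[13] J. Jiang, S. Lang, and Y. Sun, "A connection inequality for the random-cluster model," arXiv:2610.26419, 2026.

[14] J. van den Berg, O. Häggström, and J. Kahn, "Some conditional correlation inequalities for percolation and related processes," *Random Structures & Algorithms*, vol. 29, 2006.

[15] J. S. Provan, "The complexity of reliability computations in planar and acyclic graphs," *SIAM Journal on Computing*, vol. 15, 1986.

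[16] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[17] P. Alimonti and V. Kann, "Some APX-completeness results for cubic graphs," *Theoretical Computer Science*, vol. 237, 2000.

## Appendix

Call the strongly connected components of a chain graph *blocks*, and order them topologically. An edge between two blocks is an *arc*. Replace each pair of opposite edges within a block by one undirected *link* of the same probability. This preserves the law of $X_S$, because the diffusion tries at most one edge of each pair.

Each arc and each link has an independent coin deciding whether it is live. Coins are *fresh* if they keep their original product law under the conditioning at hand. A *cluster* is the node set of a connected component of live links.

Let $R_K$ be the set of nodes that can reach $K$. The *trace* $\rho_K$ consists of $R_K$ together with the live arcs whose heads lie in $R_K$. We write $R_u,\rho_u$ when $K=\{u\}$. "Increasing" always means weakly increasing under inclusion, and $\mathbb E[\xi;\mathcal E]$ denotes $\mathbb E[\xi\mathbf 1_{\mathcal E}]$.

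The first auxiliary lemma and its proof follow [14].

**Lemma 3.** *Let all probabilities be below 1, and let $K\subseteq K'\subseteq V\setminus Y$. Let $(X,\rho)$ have the law of $(X_Y,\rho_K)$ given $X_Y\cap K=\emptyset$. Define $(X',\rho')$ likewise for $K'$. There is a coupling with $X'\subseteq X$ and $\rho\subseteq\rho'$.*

*Proof.* For $X$ disjoint from $K$, the event $X_Y=X$ depends only on links meeting $X$ and arcs with tails in $X$. Those leaving $X$ are dead. Given this event, $\rho_K$ is therefore the trace of $K$ in $G-X$ with fresh coins. Similarly, given $\rho_K$ with $R_K\cap Y=\emptyset$, the set $X_Y$ is the set reached from $Y$ in $G-R_K$ with fresh coins.

Alternating these two resampling steps gives a finite Markov chain for which the law of $(X,\rho)$ is stationary. From every state, the next value of $X$ equals $Y$ with positive probability. Hence the chain converges to that law.

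Run the chains for $K$ and $K'$ with common coins, starting from $X=X'=Y$. If $X'\subseteq X$, the resampled traces satisfy $\rho\subseteq\rho'$. This in turn gives $X'\subseteq X$ at the next step. A limit point of the joint laws is the required coupling. ∎

The next lemma transfers a centered expectation from traces that contain a node $x$ to traces that avoid it.

**Lemma 4.** *Let $G$ be a chain graph with probabilities below 1. Let $Y\subseteq V$, and let $x\notin Y$ be the tail of no arc. Let $\psi$ be an increasing function on sets of nodes and arcs, and put $\tau=\mathbb E[\psi(\rho_x)\mid R_x\cap Y=\emptyset]$. There is an increasing function $\Phi\ge0$ such that, for every $u\in V$,*
$$\mathbb E\big[\psi(\rho_u)-\tau;\ x\in R_u,\ R_u\cap Y=\emptyset\big]=\mathbb E\big[\Phi(\rho_u);\ R_u\cap(Y\cup\{x\})=\emptyset\big].\tag{4}$$

*Proof.* Let $Q$ be the block of $x$. Let $U$ and $L$ be the unions of the earlier and the later blocks. Let $G^-$ be the graph on $U\cup Q$ without the links of $Q$. The coins fall into three independent groups: those of $G^-$, the links of $Q$, and the rest.

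Let $X^-$ be the set reached from $Y\setminus L$ in $G^-$, and put $I=X^-\cap Q$. Write $\rho^-_K$ for traces in $G^-$.

Throughout, $Z$ denotes a set consisting of nodes of $L$ and arcs with heads in $L$. Let $D(Z)$ and $N(Z)$ be the sets of tails of its arcs in $Q$ and in $U$, respectively. By hypothesis, $x\notin D(Z)$.

Call a pair $(Z,C)$ with $C\subseteq Q$ *admissible* if $N(Z)\cup C$ is disjoint from $Y$. For such a pair, $\mathbb E_{Z,C}$ denotes expectation over the first two groups of coins, conditioned on $X^-\cap(N(Z)\cup C)=\emptyset$. The links of $Q$ are fresh under this conditioning. We use two random subsets of $Q$.

- For $C$ disjoint from $I$, let $W_C$ be the union of the clusters of $Q\setminus C$ that meet $I$. In particular, $W:=W_\emptyset=X_Y\cap Q$.
- For $H\subseteq Q$ disjoint from $D\cup\{x\}$, let $\Gamma_D(H)$ be the cluster of $x$ in $Q\setminus H$ when the nodes of $D$ are treated as mutually connected. It either contains $D$ or is disjoint from $D$. It grows with $D$ and shrinks as $H$ grows.

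Suppose that $(Z,C)\subseteq(Z',C')$ componentwise and both pairs are admissible. By Lemma 3 in $G^-$, the two conditional laws can be coupled, with the same links in $Q$, so that
$$I'\subseteq I\quad\text{and hence}\quad W'_{C'}\subseteq W_C.\tag{5}$$
Lemma 3 also shows that
$$f(Z,C)=\mathbb E_{Z,C}\,\psi\big(Z\cup\rho^-_{N(Z)\cup C}\big)$$
is increasing on admissible pairs.

Let $\mathcal D$ be the set of admissible pairs with $x\in C$ that satisfy either $D(Z)\cap C=\emptyset$ (*type 0*) or $\emptyset\ne D(Z)\subseteq C$ (*type 1*). For a function $F$ on $\mathcal D$ and a pair in $\mathcal D$ with $D(Z)\subseteq C$, define
$$\mathcal TF(Z,C)=\mathbb E_{Z,C}\,F\big(Z,\Gamma_{D(Z)}(W_C)\big).$$
The argument of $F$ lies in $\mathcal D$, because $W_C\supseteq Y\cap Q$. By (5), $\mathcal TF$ is increasing whenever $F$ is.

*Step 1: pairs with $Z=\emptyset$.* On these pairs, $\mathcal T$ is the transition operator of the Markov chain $C\mapsto\Gamma_\emptyset(W_C)$. Condition on $x\notin W$. Given that the cluster of $x$ is $C$, the set $W$ has the law of $W_C$ under $\mathbb E_{\emptyset,C}$. Given $W$, the cluster of $x$ is $\Gamma_\emptyset(W)$ with fresh links. Under $\mathbb E_{\emptyset,C}$, the links inside $Q\setminus W_C$ are likewise fresh given $W_C$.

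Hence the conditional law of the cluster of $x$ is stationary. The mean of $f(\emptyset,\cdot)$ under this law is $\tau$. From every state, the chain moves to $\{x\}$ with probability at least $\zeta>0$, where $\zeta$ is the probability that all links at $x$ are dead. So the series
$$F_0(C)=\sum_{t\ge0}\big(\mathcal T^tf(\emptyset,C)-\tau\big)$$
converges geometrically. Its sum is increasing and satisfies $F_0=f(\emptyset,\cdot)-\tau+\mathcal TF_0$.

*Step 2: general pairs.* We construct an increasing function $F$ on $\mathcal D$ such that
$$F(Z,C)\ge F_0(C),\ \text{ with equality on type 0},\tag{6}$$
$$F(Z,C)-\mathcal TF(Z,C)=f(Z,C)-\tau\quad\text{whenever }D(Z)\subseteq C\text{ and either }Z=\emptyset\text{ or }D(Z)\ne\emptyset.\tag{7}$$
Start from $F^{(0)}(Z,C)=F_0(C)$. Let $F^{(t+1)}$ equal $F_0(C)$ on type 0, and $f-\tau+\mathcal TF^{(t)}$ on type 1.

Suppose that $F^{(t)}$ is increasing and satisfies (6). On type 1,
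$$F^{(t+1)}(Z,C)\ge f(\emptyset,C)-\tau+\mathcal TF^{(t)}(\emptyset,C)=F_0(C),$$
so $F^{(t+1)}$ satisfies (6). To check that it is increasing, take $(Z,C)\subseteq(Z',C')$ in $\mathcal D$. If the smaller pair has type 0, its value is $F_0(C)\le F_0(C')\le F^{(t+1)}(Z',C')$. Otherwise both pairs have type 1, and we use that $f+\mathcal TF^{(t)}$ is increasing.

All iterates agree on type 0. Each transition leads to the type 0 pair $(Z,\{x\})$ with probability at least $\zeta$. So the iteration contracts by a factor $1-\zeta$ in the maximum norm. Its limit $F$ is increasing and satisfies (6) and (7), where the case $Z=\emptyset$ of (7) is Step 1.

*Step 3: the function $\Phi$.* For an admissible pair with $D(Z)\subseteq C$ and $x\notin C$, put
$$\Phi_0(Z,C)=\mathbb E_{Z,C}\Big[F\big(Z,\Gamma_{D(Z)}(W_C)\big)-F_0\big(\Gamma_\emptyset(C)\big);\ x\notin W_C\Big].$$
If $x\notin W_C$, the cluster $\Gamma_\emptyset(C)$ is disjoint from $W_C$. It is therefore contained in $\Gamma_{D(Z)}(W_C)$, and the integrand is nonnegative by (6). If $C=\emptyset$, these two clusters coincide, so $\Phi_0(Z,\emptyset)=0$.

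Now enlarge $(Z,C)$ and use the coupling (5). The event $x\notin W_C$ is preserved, the first term increases, and the subtracted term decreases. Since the integrand is nonnegative, $\Phi_0$ is increasing.

Define $\Phi(\rho)$ as the maximum of $\Phi_0(Z,C)$ over pairs in its domain with $Z\cup C\subseteq\rho$. This function is nonnegative and increasing. If $R_u$ avoids $Y\cup\{x\}$, then $\Phi(\rho_u)=\Phi_0(Z,C)$. Here $C=R_u\cap Q$, and $Z$ consists of the nodes of $\rho_u$ in $L$ and its arcs with heads in $L$.

*Step 4: the identity.* If $u\in U$, both sides of (4) vanish. Otherwise, define $Z$ and $C$ from $\rho_u$ as above. The set $Z$ depends only on the third group of coins. Condition on it, and write $D=D(Z)$ and $N=N(Z)$.

Both sides vanish if $Z\cup N$ meets $Y$. They also vanish if $u\in L$ and $D=\emptyset$. In the remaining cases, let $K=D$ if $u\in L$. If $u\in Q$, let $K=\{u\}$; here $Z=\emptyset$. Then $C$ is the union of the clusters meeting $K$, and $\rho_u=Z\cup\rho^-_{N\cup C}$. Moreover,
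$$\mathcal E:=\{R_u\cap Y=\emptyset\}=\{X^-\cap N=\emptyset,\ W\cap K=\emptyset\}=\{X^-\cap(N\cup C)=\emptyset\}.$$

For a fixed $H$ with $Y\cap Q\subseteq H\subseteq Q\setminus(D\cup\{x\})$, let $m(H)=\mathbb E\,F(Z,\Gamma_D(H))$ with fresh links. Define
$$\xi=F\big(Z,\Gamma_D(\emptyset)\big)-m(W)\quad\text{on }\mathcal E\cap\{x\notin W\},$$
and $\xi=0$ elsewhere. This event is determined by $W$ and the coins of $G^-$. On it, $\Gamma_D(\emptyset)=\Gamma_D(W)$. Given $W$ and those coins, the links inside $Q\setminus W$ are fresh. Hence $\mathbb E\xi=0$.

We now compute $\mathbb E\xi$ by conditioning on $C$ and $\mathcal E$ instead. Under this conditioning, $W=W_C$, and the coins of $G^-$ and the links inside $Q\setminus C$ have the same law as under $\mathbb E_{Z,C}$. Also,
$$\mathbb E_{Z,C}[m(W_C);\ x\notin W_C]=\mathbb E_{Z,C}\big[F(Z,\Gamma_D(W_C));\ x\notin W_C\big],\tag{8}$$
because, given $I$, the event $W_C=H$ depends only on links meeting $H$. There are two cases.

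- If $x\in C$, then $\Gamma_D(\emptyset)=C$ and $x\notin W$. By (8) and (7), the conditional mean of $\xi$ is $F(Z,C)-\mathcal TF(Z,C)=f(Z,C)-\tau$. This is the conditional mean of $\psi(\rho_u)-\tau$.
- If $x\notin C$, then $\Gamma_D(\emptyset)=\Gamma_\emptyset(C)$, which is disjoint from $D$. By (6) and (8), the conditional mean of $\xi$ is $-\Phi_0(Z,C)$.

Thus $\mathbb E\xi=0$ is exactly (4), conditionally on $Z$. Averaging over $Z$ completes the proof. ∎

**Proof of Lemma 1.** By the choice of $\lambda_i$, the residual vector stays nonnegative and vanishes on $S_{i+1}$. So it ends at zero, which gives the decomposition. Applying $\ell_\pi$ and using (3) gives the second identity. ∎

**Proof of Lemma 2.** First assume that all probabilities are below 1 and that no node of $M$ is the tail of an arc. The entries of $J=J_\pi$ are
$$J_{u,v_i}=\Pr[v_i\in R_u,\ R_u\cap S_{i-1}=\emptyset].$$
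Let $\psi_0(\rho)=\mathbf 1\{\rho\cap T\ne\emptyset\}$. We construct numbers $\tau_i\ge\mathbf 1\{v_i\in T\}$ and increasing functions $\psi_j\ge\psi_0$ such that
$$1-y_u(T)-\sum_{i\le j}\tau_iJ_{u,v_i}=\mathbb E[\psi_j(\rho_u);\ R_u\cap S_j=\emptyset]\quad\text{for all }u\in M.\tag{9}$$

This holds for $j=0$. Given (9) for some $j<k$, apply Lemma 4 with $Y=S_j$, $x=v_{j+1}$ and $\psi=\psi_j$. Set $\tau_{j+1}=\tau$ and $\psi_{j+1}=\psi_j+\Phi$. Since $x\in\rho_x$ and $\psi_j\ge\psi_0$, we have $\tau_{j+1}\ge\mathbf 1\{x\in T\}$. Split the right side of (9) according to whether $x\in R_u$, and subtract $\tau_{j+1}J_{u,x}$. By (4), this gives (9) for $j+1$.

For $j=k$, the right side of (9) vanishes. So $\mathbf 1-y(T)=J\boldsymbol\tau$, where $\boldsymbol\tau=(\tau_1,\dots,\tau_k)$. As $J\mathbf 1=y(\emptyset)=\mathbf 1$, we obtain $J^{-1}y(T)=\mathbf 1-\boldsymbol\tau\le\mathbf 1_{M\setminus T}$.

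In general, multiply all probabilities by $1-\eta$, and attach a new leaf to each node of $M$ by a link of probability $1-\eta$. Replace $M$, $T$ and $\pi$ by their copies on the leaves. The case just proved applies for $0<\eta<1$. As $\eta\to0$, the matrix and the vector converge to the original $J_\pi$ and $y(T)$. Since $J_\pi$ is invertible, the inequality passes to the limit. ∎

**Proof of Proposition 1.** By Lemma 2, all the stated inequalities hold on $P$. Given $z\ge0$, run Peel. If $\sum_{i<k}\lambda_i>1$, then $z$ violates $\ell_\pi\cdot z\le1$ by Lemma 1. Otherwise, put $\lambda_k=1-\sum_{i<k}\lambda_i$. Since $y(S_k)=0$, the sum $z=\sum_{i\le k}\lambda_iy(S_i)$ is a convex combination, so $z\in P$. ∎

We use the ellipsoid method in the following form [16, Theorem 6.4.9]. Suppose that a rational polyhedron is defined by inequalities whose encoding lengths have a known bound, and is given by a separation oracle. Then one can decide whether it is empty, and otherwise optimize a linear function over it. The time is polynomial in the dimension, the bound, and the length of the objective.

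**Proof of Theorem 1.** Deleting the edges that enter $A_0$ produces a chain graph and does not change $y(S)$ for $S\supseteq A_0$. Apply Proposition 1 to this graph with $M=V$. Since $y_v(S)=0$ exactly when $v\in S$, we have
$$P_0=\{z\in P: z_v=0\text{ for all }v\in A_0\}.$$

To separate over $P_0$, first check these equalities and $z\ge0$. Then run Peel with the nodes of $A_0$ placed first, with zero coefficients. The remaining coefficients, and the entries of $\ell_\pi$ outside $A_0$, depend only on the vectors $y(S_i)$ with $S_i\supseteq A_0$. So evaluations in the original graph suffice.

The denominator of each $y_v(S)$ divides the product of the denominators of the edge probabilities. The vectors $\ell_\pi$ and $\lambda$ solve triangular systems in these numbers and $z$, so they have polynomial encoding length. The ellipsoid method therefore solves all $2n+1$ programs in polynomial time.

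All optimal seed sets contain $A_0$. By (1), $P^\circ$ is the convex hull of their vectors. Thus $\max_{P^\circ}z_v=0$ exactly when $v\in A^\circ$, and $\min_{P^\circ}z_v=0$ exactly when $v\in B^\circ$.

It remains to show that both ends are optimal. Let $\bar z$ be the average of $y(S)$ over all optimal sets $S$. By Proposition 1, $\bar z=\sum_i\lambda_iy(S_i)$ is a convex combination over the prefixes of some ordering $\pi$. The zero coordinates of $\bar z$ form $A^\circ$, so the smallest $S_i$ with $\lambda_i>0$ is $A^\circ$. All sets with $\lambda_i>0$ therefore contain $A_0$. Their weighted average profit is the maximum, so each of them is optimal.

Let $S_j$ be the largest of these sets, and let $v\notin S_j$. By (3), $(J_\pi^{-1}\bar z)_v=1$. By Lemma 2, this coordinate is at most the fraction of optimal sets that omit $v$. So no optimal set contains $v$, and $B^\circ\subseteq S_j$. As $S_j$ is optimal, $S_j=B^\circ$. ∎

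**Proof of Corollary 1.** Part 1 follows from the definitions of $A^\circ$ and $B^\circ$ and from (2). Distinct seed sets have distinct vectors $y(S)$, so a tie between two given sets confines $w$ to a hyperplane. The remaining claims hold because $A^\circ$ is optimal and projection onto $[A^\circ,A^\circ]$ sends every set to $A^\circ$. ∎

**Proof of Theorem 2.** We use a three-node configuration of the kind that refutes the directed analogue of the inequality in [10]. Let $p=1-\delta$ and $s=1-\delta/2$. Then $s(2-p)>1$, so there is a rational $\mu$ with $(1+ps)/p<\mu<2s/p$. Put
$$g_1=\mu p-1-ps>0,\qquad g_2=2ps-\mu p^2>0.$$
Choose a rational $r\in(0,1)$ with $2g_1r+g_2r^2<g_1$.

Given an undirected graph $H$, make each vertex $a$ of $H$ a source of weight $g_1r\deg(a)+g_2r^2/2$. For each edge $\{a,a'\}$ of $H$, add a gadget with nodes $q,q',o$ of weights $1,1,-\mu$ and the following edges:

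- $a\to q$ and $a'\to q'$, with probability $r$;
- $q\to o$ and $q'\to o$, with probability $p$;
- $o\to q$ and $o\to q'$, with probability $s$.

This graph meets the stated conditions. Each node is reachable from at most five nodes, so $y$ is computable in polynomial time.

Let $g(I)$ be the expected profit within a gadget when $I\subseteq\{q,q',o\}$ is initially active. Then $g(\emptyset)=0$, and
$$g(\{q\})=g(\{q'\})=-g_1,\qquad g(\{q,q'\})=2-\mu p(2-p)=-2g_1-g_2.$$
If $o\in I$, then $g(I)\le2-\mu\le g(\{q,q'\})$. So a gadget containing a seed has profit at most $-g_1$. A gadget containing no seed has profit
$$-g_1r\,|S\cap\{a,a'\}|-g_2r^2\,\mathbf 1\{a,a'\in S\}>-g_1 .$$
Removing all seeds from a gadget that has any therefore strictly raises the profit.

For $S\subseteq V(H)$ inducing $e(S)$ edges, we get
$$\phi(S)=\tfrac12g_2r^2\big(|S|-2e(S)\big).$$
Deleting one endpoint of each induced edge leaves an independent set of size at least $|S|-e(S)$. Hence the optimal seed sets are exactly the maximum independent sets of $H$.

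Given exact pruning, we can find a maximum independent set: pick a vertex of $B^\circ$, delete it and its neighbors from $H$, and repeat. This proves part 1.

For part 2, let $H$ have maximum degree 3. Then $\|w\|_1=O(|V(H)|)$, and $H$ has an independent set of size at least $|V(H)|/4$. An additive error of $\varepsilon_0\|w\|_1$ thus gives a $(1-O(\varepsilon_0))$-approximate maximum independent set. Since maximum independent set is APX-hard at degree 3 [17], this is NP-hard for small enough $\varepsilon_0$. ∎

**Proof of Theorem 3.** We may assume that $\varepsilon$ is rational and $\|w\|_1=1$. Put
$$\alpha=\frac{\varepsilon}{8n},\qquad\kappa=\frac{2n}{\alpha},\qquad\eta=\frac{\varepsilon}{32n\kappa^2}.$$
Attach a new leaf to each node by a link of probability $1-\alpha$. Let $M$ be the set of leaves, identified with $V$. Let $y'(S)$ be the vector of inactivity probabilities of the leaves when the leaves in $S$ are seeded. All new links are live with probability at least $1-n\alpha$, and each is dead with probability $\alpha$. Therefore
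$$\|y'(S)-y(S)\|_\infty\le\varepsilon/8,\qquad y'_v(S)\ge\alpha\ \text{ for }v\notin S.\tag{10}$$
In particular, $M$ is regular. Define $J_\pi$ and $\ell_\pi$ from $y'$.

*Conditioning.* Let $\ell$ be any row of $J_\pi^{-1}$. Its entries sum to 1, because $J_\pi\mathbf 1=\mathbf 1$. Lemma 2 with $T=M\setminus\{v\}$ gives $\ell_v\,y'_v(T)\le1$, so $\ell_v\le1/\alpha$. Hence $\|\ell\|_1=2\sum_v\max\{\ell_v,0\}-1\le\kappa$.

*Sampling.* Draw $\lceil\ln(2n2^n/\delta)/(2\eta^2)\rceil$ independent live-edge graphs. For $v\notin S$, let $\tilde y_v(S)$ be the larger of $\alpha$ and the empirical estimate of $y'_v(S)$. For $v\in S$, let it be 0. By Hoeffding's inequality, (10) and a union bound, with probability at least $1-\delta$ we have $\|\tilde y(S)-y'(S)\|_\infty\le\eta$ for all $S$. Assume this from now on.

Define $\tilde J_\pi$ and $\tilde\ell_\pi$ from $\tilde y$. Equation (3) and Lemma 1 still hold, since they use only that $\tilde y(S)$ is zero on $S$ and positive elsewhere. Each row of $J_\pi-\tilde J_\pi$ has 1-norm at most $2n\eta$, and
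$$\tilde\ell_\pi-\ell_\pi=\tilde\ell_\pi(J_\pi-\tilde J_\pi)J_\pi^{-1}.$$
Thus $\|\tilde\ell_\pi-\ell_\pi\|_1\le2n\eta\kappa\|\tilde\ell_\pi\|_1$. As $2n\eta\kappa\le1/2$, this gives $\|\tilde\ell_\pi\|_1\le2\kappa$, and then
$$\|\tilde\ell_\pi-\ell_\pi\|_1\le4n\eta\kappa^2=\varepsilon/8.$$
Let $S^*$ be an optimal seed set, and put $z^*=y'(S^*)/(1+\varepsilon/8)$. By Lemma 2 and (10),
$$\tilde\ell_\pi\cdot z^*\le1\ \text{ for all }\pi,\qquad w\cdot z^*\le w\cdot y(S^*)+\varepsilon/4.\tag{11}$$

*Search.* For each $t$ in a grid of step $\varepsilon/8$ covering $[-1,1]$, use the ellipsoid method to seek a point of
$$\Pi_t=\{z\in[0,1]^M:\ w\cdot z\le t,\ \tilde\ell_\pi\cdot z\le1\text{ for all }\pi\}.$$
These inequalities have polynomial encoding length. At a query point $z$, check the box constraints and $w\cdot z\le t$, and then run Peel with $\tilde y$. This either gives a violated inequality or writes $z$ as a convex combination of vectors $\tilde y(S_i)$. In the second case, some $S_i$ has $w\cdot\tilde y(S_i)\le t$. We record this set and end the run.

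If $\Pi_t\ne\emptyset$, a set is recorded. Indeed, until that happens, every answer given is a correct separation answer. So the method must otherwise output a point of $\Pi_t$, and applying Peel to that point records a set.

Among all recorded sets, return one minimizing $w\cdot\tilde y(S)$. By (11), the least grid value $t\ge w\cdot z^*$ has $z^*\in\Pi_t$. So the returned set satisfies $w\cdot\tilde y(S)\le w\cdot y(S^*)+3\varepsilon/8$. By (10),
$$w\cdot y(S)\le w\cdot\tilde y(S)+\eta+\varepsilon/8\le w\cdot y(S^*)+\varepsilon .$$
By (1), this is the claimed guarantee. The number of samples, the grid size and the time per run are all polynomial. ∎
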